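# Inference of principal components with convex cone priors: the replica-symmetric formula is exact at all temperatures

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the posterior distribution of the top component in the Gaussian spiked covariance model, at an arbitrary inverse temperature, with a uniform prior on the unit vectors of a cone. For every convex cone with nonempty interior, the replica-symmetric formula is shown to give the free energy at all positive temperatures, all sampling noises and all signal eigenvalues $\gamma\ge1$. The cone need not factorize over the entries, and no stability condition is assumed. In the aligned phase, with the sign of the component fixed, the overlap between two posterior samples concentrates wherever the limiting free energy is differentiable. We also obtain the exact free energy for the quartic prior favoring large entries. For a spike carried by one site, a strong enough prior gives recovery at every noise level, contrary to an earlier replica prediction.

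## I. Introduction

When the number $N$ of variables is comparable to the number $T$ of samples, the top eigenvector of a sample covariance matrix is a poor estimate of its population counterpart. Beyond a critical ratio $N/T$ the two are asymptotically orthogonal [1]. Monasson [2] proposed to measure the benefit of prior knowledge through a Gibbs measure that combines a prior with the likelihood at a free inverse temperature $\beta$. He computed its free energy under the replica-symmetric (RS) hypothesis and ended with a puzzle. The nonnegative prior leads to a nonconvex problem, and yet the RS calculation reproduces the theorems of Montanari and Richard [3] at $\beta=\infty$. He asked whether his results withstand replica symmetry breaking.

The usual mechanisms that enforce replica symmetry at low temperature are Bayes optimality [4], log-concavity of the Gibbs measure [5] and rotation invariance [6]. None is available here. At zero temperature, risk bounds are known for general cones [7], [8]. RS formulas are also known for separable nonconvex optimization problems, provided the de Almeida–Thouless stability condition [9] is assumed [10]. The free energies of the closely related Hopfield and bipartite models were found recently [11], [12]. Those formulas are variational problems over paths for Ising or spherical spins, and do not cover a general cone.

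We show that convexity of the cone suffices at every temperature. The reason is short. Dilation invariance of the cone bounds the Lagrange multiplier of the spherical constraint from below. Convexity bounds the susceptibility by the inverse of that multiplier. Together these two bounds imply the stability condition (Lemma 1).

The lower bound on the free energy then follows Bolthausen's conditional second moment method [13]. The upper bound uses Mourrat's idea of differentiating at a contact point [14], together with the two simplest Ghirlanda–Guerra identities [15]. The same bounds also solve the large-entry prior, which is the main example of [2].

## II. Probabilistic framework

### A. Spiked covariance model

Let $u\in\mathbb R^N$ be a unit vector, $\gamma\ge1$ and $\theta=\gamma-1$. The $T\times N$ data matrix is
$$X=G+\sqrt\theta\,vu^{\top},$$
where $G$ and $v\in\mathbb R^T$ have independent standard Gaussian entries. Its rows have covariance $I+\theta uu^\top$. We let $N\to\infty$ with $\alpha=T/N\to1/r\in(0,\infty)$.

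### B. Likelihood and prior information

A *cone* is a Borel set $K\subset\mathbb R^N$ of positive volume that is invariant under positive dilations. Let $\sigma$ be the uniform probability measure on the unit sphere, and let $\sigma_K$ be $\sigma$ conditioned on $K$. For $\beta>0$ the Gibbs measure is
$$\frac1Z\,e^{\beta|X\xi|^2/2}\,\sigma_K(d\xi).\tag{1}$$
This is the measure of [2], with the exponent scaled to be extensive. The Bayes value is $\beta=1-1/\gamma$, but $\beta$ is arbitrary here. Convex examples include nonnegative vectors, monotone vectors and positive semidefinite matrices. We do not assume $u\in K$.

We write $\langle\cdot\rangle$ for Gibbs averages and $\mathbb E$ for averages over the Gaussian disorder. Constants $c,C>0$ do not depend on $N,K,u$. The abbreviation w.h.p. means with probability tending to one.

### C. The replica-symmetric formula

Let $\mathcal N_K$ be the standard Gaussian measure conditioned on $K$, and set
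$$\Lambda(h,\lambda)=\frac1N\log\int e^{h\cdot x-(\lambda-1)(|x|^2-N)/2}\,\mathcal N_K(dx).$$
With $g$ standard Gaussian in $\mathbb R^N$, define
$$\mathcal G=\mathbb E\Lambda\big(\sqrt{\alpha tn}\,g+\hat p\sqrt N u,\lambda\big)-\hat pp+\frac\alpha2\Big[(t+b)(1-n)+\frac n{1-n}+\log(1-n)\Big].\tag{2}$$
Let $\mathcal G^*(t,b,p)$ be the infimum of (2) over $0\le n<1$, $\lambda\ge1$ and $\hat p\in p\,[0,\infty)$. In particular $\hat p=0$ when $p=0$. Finally, with $\mathcal I(\rho)=\frac\alpha2(\rho-1-\log\rho)$, put
$$\Phi(p)=\sup_{\rho>0}\big\{\mathcal G^*(\beta\rho,\beta\rho\theta p^2,p)-\mathcal I(\rho)\big\},\qquad L^{\rm RS}=\sup_{|p|\le1}\Phi(p).\tag{3}$$

**Theorem 1.** *Fix $\beta>0$, $\gamma\ge1$ and $r>0$, and take any sequences of unit vectors $u$ and cones $K$.*

*(a) For every $\eta>0$, $\frac1N\log Z\le L^{\rm RS}+\eta$ w.h.p.*

*(b) If the cones are convex, then $\frac1N\log Z-L^{\rm RS}\to0$ in probability and in $L^1$. Moreover, for every $\eta>0$, the Gibbs probability that $u\cdot\xi$ is farther than $\eta$ from $\{p:\Phi(p)\ge L^{\rm RS}-\eta\}$ tends to zero in probability.*

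Formula (3) is the RS expression, in a parametrization that specifies the order of the extrema. For the nonnegative prior,
$$\Lambda(h,\lambda)=\frac1N\sum_i\Big[\frac{h_i^2}{2\lambda}+\log\operatorname{erfc}\Big(\frac{-h_i}{\sqrt{2\lambda}}\Big)\Big]+\frac{\lambda-1-\log\lambda}2,$$
which contains the single-site term of [2, Eq. (5)], with $\lambda=2\hat\mu$.

Priors with a density require one more scalar order parameter.

**Corollary 1.** *Replace $\sigma_K$ in (1) by $e^{-NU}\sigma$, where $U\ge0$ and $\int e^{-NU}d\sigma\ge e^{-CN}$. Suppose that each set $\{U\le\ell\}$ is the trace on the sphere of a convex cone $K_\ell$, possibly of zero volume. Then, in probability,*
$$\frac1N\log Z-\sup_{\ell:\,\sigma(K_\ell)>0}\Big\{L^{\rm RS}(K_\ell)+\frac1N\log\sigma(K_\ell)-\ell\Big\}\to0 .$$

This covers every entry-wise potential $V$ that is infinite on $(-\infty,0]$ and is finite, convex and nonincreasing on $(0,\infty)$. One takes $U=\frac1N\sum_iV(\sqrt N\xi_i)-V(1)$.

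The next result is replica symmetry in the literal sense. To exclude the symmetry $\xi\to-\xi$ we assume $K\subset\{u\cdot x\ge0\}$. This holds for the nonnegative prior when $u\ge0$. In general it amounts to conditioning on the sign of $u\cdot\xi$.

**Theorem 2.** *Let the cones $K\subset\{u\cdot x\ge0\}$ be convex, and suppose that $L^{\rm RS}\to L(\beta,\gamma)$ for all $\beta>0$, $\gamma>1$. Consider a point where $L$ is differentiable and $\partial_\gamma L>0$ (the aligned phase). There are constants $p>0$ and $q$ such that independent samples $\xi^1,\xi^2$ from (1) satisfy*
$$\mathbb E\big\langle(u\cdot\xi^1-p)^2+(\xi^1\cdot\xi^2-q)^2\big\rangle\to0 .$$

Since $\log Z$ is convex in $(\sqrt\beta,\sqrt{\beta\theta})$, the limit $L$ always exists along a subsequence and is differentiable almost everywhere.

## III. Calculation of the free energy

### A. A two-layer model

Let $x=\sqrt N\xi$ with $\xi\sim\sigma_K$, and let $y$ be uniform on the sphere of radius $\sqrt T$ in $\mathbb R^T$. For bounded $t,b\ge0$ set
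$$H(x,y)=\sqrt{t/N}\;y\cdot Gx+\sqrt b\;v\cdot y,\qquad Y(A)=\int_Ae^{H},$$
the integral being against these two probability measures. For deterministic $A$, the function $\log Y(A)$ is $C\sqrt N$-Lipschitz in $(G,v)$. It therefore deviates from its mean by $\epsilon N$ with probability at most $2e^{-c\epsilon^2N}$.

We first compare $\frac1N\log Y$ with $\mathcal G^*$, and return to $Z$ in Section III-F. Changing $(u,v)$ into $(-u,-v)$ leaves $X$ unchanged, so we only treat $p\ge0$.

### B. Gaussian measures on a cone

Let $\mu_h$ be the probability measure on $K$ with density proportional to $e^{h\cdot x-\lambda|x|^2/2}$. Its mean is $m(h)=N\nabla_h\Lambda$ and its covariance is $D(h)=\nabla m(h)$. Differentiating the change of variables $x\to sx$ at $s=1$ gives the virial identity
$$\lambda\big(|m(h)|^2+\operatorname{tr}D(h)\big)=N+h\cdot m(h).\tag{4}$$

Write $a=\alpha tn$ and $\nu=1-n$. For $h=\sqrt a\,g+\hat p\sqrt Nu$, put
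$$q=\frac{\mathbb E|m|^2}N,\qquad\chi=\frac{\mathbb E\operatorname{tr}D}N,\qquad P=\frac{\mathbb E\,u\cdot m}{\sqrt N}.$$
Gaussian integration by parts gives
$$\lambda(q+\chi)=1+a\chi+\hat pP,\tag{5}$$
$$\partial_\lambda\mathcal G=\frac{1-q-\chi}2,\qquad\partial_{\hat p}\mathcal G=P-p,\qquad\partial_n\mathcal G=\frac\alpha2\Big[t\chi-t-b+\frac n{\nu^2}\Big].\tag{6}$$
If $q+\chi\ge1$, then $P\le\sqrt q\le q+\chi$, and (5) forces $\lambda\le1+a+\hat p$. Also $\partial_n\mathcal G>0$ once $n/\nu^2>t+b$. So for any cone the infimum defining $\mathcal G^*$ may be restricted to
$$n\le n_0<1,\qquad\lambda\le1+a+\hat p,\tag{7}$$
where $n_0$ depends only on the bound on $t+b$.

If $K$ is convex, the Brascamp–Lieb inequality [16] states that $\operatorname{Var}_{\mu_h}f\le\lambda^{-1}\int|\nabla f|^2d\mu_h$. Hence $0\preceq D(h)\preceq I/\lambda$ for every $h$. Integrating along segments, we obtain
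$$\int e^{w\cdot(x-m(h))}\,d\mu_h\le e^{|w|^2/2\lambda},\tag{8}$$
$$\lambda|m(h)-m(h')|^2\le(h-h')\cdot\big(m(h)-m(h')\big).\tag{9}$$

### C. Stability of the saddle point

**Lemma 1.** *Let $K$ be convex and let $t,b$ lie in a fixed compact subset of $(0,\infty)$. Suppose that either $p=0$, or $p>0$ and $\mathcal G^*(t,b,p+\epsilon)$ is bounded below for some fixed $\epsilon>0$. Then the infimum of (2) is attained. At the minimizer, $\lambda$ and $\hat p$ are bounded, and $n,\nu,q$ are bounded away from zero. Moreover $P\ge p$ if $p>0$, and*
$$q+\chi=1,\qquad\hat pP=\hat pp,\qquad n=\nu^2(tq+b),\tag{10}$$
$$\kappa:=\frac{\alpha t^2\nu^2\chi}\lambda\le\frac t{t+b}<1.\tag{11}$$

*Proof.* The choice $(n,\lambda,\hat p)=(0,1,0)$ gives $\mathcal G^*\le\alpha(t+b)/2$. If $p>0$, then $\mathcal G\ge\mathcal G^*(t,b,p+\epsilon)+\epsilon\hat p$. So only bounded $\hat p$ matter, and by (7) a minimizer exists.

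Optimality in $\hat p$ gives $\hat pP=\hat pp\ge0$, and $P\ge p$ when $p>0$. Optimality in $\lambda$ gives $q+\chi=1$ if $\lambda>1$, and $q+\chi\le1$ if $\lambda=1$. In the second case (5) gives the reverse inequality. By (6), $\partial_n\mathcal G$ would then be negative at $n=0$. Thus $n>0$, and (10) follows.

Now (5) gives $\lambda\ge1+a\chi$, while convexity gives $\lambda\chi\le1$. Therefore
$$a\chi\le\lambda-1\le\lambda-\lambda\chi=\lambda q .$$
Using $\nu^2=n/(tq+b)$, we conclude that
$$\kappa=\frac{t\,a\chi}{\lambda(tq+b)}\le\frac{tq}{tq+b}\le\frac t{t+b}.$$
The lower bounds follow from $n\le n_0$, $n/\nu^2\ge b$ and $q\ge a/(a+\lambda)$. ∎

Since $\mathbb E\operatorname{tr}D^2/N\le\chi/\lambda$, inequality (11) implies the de Almeida–Thouless condition $\alpha t^2\nu^2\,\mathbb E\operatorname{tr}D^2/N<1$. The stronger form (11) will control the second moment globally.

### D. Upper bound

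For replicas $(x^l,y^l)$ write $R_{ll'}=x^l\cdot x^{l'}/N$ and $S_{ll'}=y^l\cdot y^{l'}/T$. Let $\Sigma_{xy}=\langle xy^\top\rangle-\langle x\rangle\langle y\rangle^\top$, and define $\Sigma_{yy}$ likewise. Below, Cov and Var refer to $\mathbb E\langle\cdot\rangle$.

**Lemma 2.** *Consider Gibbs measures on pairs $(x,y)$, with $|x|^2=N$, that depend on $v$ only through a term $s(x)\,v\cdot y$ in the exponent. Suppose that under $\mathbb E\langle\cdot\rangle$ the quantities $s(x)$, $|y|^2/T$ and $v\cdot y/T$ have bounded moments of all orders. Suppose also that they differ by $o(1)$, in probability, from deterministic numbers $s\ge c$, $1$ and $w$ respectively. Then*
$$\operatorname{Cov}(R_{12},S_{12})=\frac{3\,\mathbb E\|\Sigma_{xy}\|_F^2}{NT}+o(1),\qquad\operatorname{Var}S_{12}=\frac{3\,\mathbb E\|\Sigma_{yy}\|_F^2}{T^2}+o(1).$$

*Proof.* Let $f$ be an overlap between two of the first $k$ replicas, and put $\tilde S=S-\mathbb E\langle S_{12}\rangle$. Integrate $\mathbb E\langle f\,v\cdot y^1\rangle/T$ by parts in $v$, and subtract $\mathbb E\langle f\rangle$ times the same identity for $f=1$. This gives the Ghirlanda–Guerra identity
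$$\mathbb E\Big\langle f\Big(\sum_{l=2}^k\tilde S_{1l}-k\tilde S_{1,k+1}\Big)\Big\rangle=o(1).$$
Take $k=2$, $f=R_{12}$, and then $k=3$, $f=R_{23}$. Up to $o(1)$, we get
$$\mathbb E\langle R_{12}\tilde S_{13}\rangle=\tfrac12\operatorname{Cov}(R_{12},S_{12}),\qquad\mathbb E\langle R_{12}\tilde S_{34}\rangle=\tfrac13\operatorname{Cov}(R_{12},S_{12}).$$
The first claim follows from $\|\Sigma_{xy}\|_F^2=NT\langle R_{12}(S_{12}-2S_{13}+S_{34})\rangle$. For the second, replace $R$ by $S$. ∎

**Proposition 1.** *Let $K$ be any cone, let $t,b\ge0$ be bounded, and fix $\epsilon>0$. For $p>0$ let $A=\{u\cdot\xi\ge p+\epsilon\}$, and for $p=0$ let $A$ be the whole space. Then $\frac1N\mathbb E\log Y(A)\le\mathcal G^*(t,b,p)+o(1)$.*

*Proof.* We may assume that $A$ has positive measure. Fix $(n,\lambda,\hat p)$ satisfying (7). All errors below are uniform in this choice. Define
$$\Psi(\tau,s)=\frac1N\log\int_A\exp\Big(\sqrt{\tau t/N}\,y\cdot Gx+\sqrt{(1-\tau)a}\;g\cdot x+s\,v\cdot y\Big)$$
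and $\psi=\mathbb E\Psi$. Integration by parts gives
$$\partial_s\psi=\alpha s\big(1-\mathbb E\langle S_{12}\rangle\big),\qquad\partial_\tau\psi=\frac{\alpha t}2\Big(\nu-\mathbb E\langle R_{12}(S_{12}-n)\rangle\Big).$$
For $0<\delta<1$ consider the Lipschitz function
$$M(\tau)=\max_{s\ge0}\Big\{\psi(\tau,s)-\frac{\alpha\nu s^2}2+\alpha\delta s\Big\}.$$
A maximizer $s$ is bounded, because $\partial_s\psi\le\alpha$. It is positive, because $\partial_s\psi(\tau,0)=0$. Stationarity reads $\mathbb E\langle S_{12}\rangle=n+\delta/s$, so
$$\mathbb E\langle S_{12}\rangle\ge n,\qquad s\ge\delta .$$

We check that $v\cdot y/T$ concentrates at the maximizer. For $|\eta|\le\delta$, maximality gives
$$\psi(\tau,s+\eta)\le\psi(\tau,s)+\eta\,\partial_s\psi(\tau,s)+\alpha\eta^2/2 .$$
Hence $\partial_s^2\psi\le\alpha$, that is, the mean Gibbs variance of $v\cdot y$ is at most $T$. Next, $\Psi$ is convex in $s$ and $\mathbb E|\Psi-\psi|\le CN^{-1/2}$. Bounding $\partial_s\Psi$ by its two difference quotients with step $N^{-1/4}$ gives $\mathbb E|\partial_s\Psi-\partial_s\psi|\le CN^{-1/4}$. Since $\partial_s\Psi=\langle v\cdot y\rangle/N$, Lemma 2 applies.

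As $\langle R_{12}\rangle=|\langle x\rangle|^2/N\ge0$, we obtain
$$\mathbb E\langle R_{12}(S_{12}-n)\rangle\ge\operatorname{Cov}(R_{12},S_{12})\ge-o(1).$$
For almost every $\tau$, $M'(\tau)$ equals $\partial_\tau\psi$ at a maximizer. Therefore
$$\frac1N\mathbb E\log Y(A)\le M(1)+\frac{\alpha\nu b}2\le M(0)+\frac{\alpha\nu(t+b)}2+o(1).\tag{12}$$

At $\tau=0$ the two layers decouple. In the definition of $\Lambda$, keep only the shell $1\le|x|/\sqrt N\le1+\eta$, with $1/\eta=N\lambda+\sqrt N|h|$. This shell has probability at least $c\eta$, and the exponent varies by $O(1)$ along each ray within it. Thus
$$\log\int e^{\sqrt N h\cdot\xi}\,\sigma_K(d\xi)\le N\Lambda(h,\lambda)+\log\big(N\lambda+\sqrt N|h|\big)+C.\tag{13}$$
Apply (13) to the cone $\mathbb R^T$ with multiplier $1/\nu$. It bounds the $y$-part of $\psi(0,s)$ by $\frac\alpha2(\nu s^2+n/\nu+\log\nu)+o(1)$.

For the $x$-part, bound the indicator of $A$ by $e^{N\hat p(u\cdot\xi-p-\epsilon)}$. Then (13) and (7) give the bound
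$$\mathbb E\Lambda-\hat p(p+\epsilon)+\tfrac1N\log\big(CN(1+\hat p)\big)\le\mathbb E\Lambda-\hat pp+o(1).$$
So the right side of (12) is at most $\mathcal G+C\delta+o(1)$. Take the infimum over $(n,\lambda,\hat p)$ and let $\delta\to0$. ∎

### E. Lower bound

**Proposition 2.** *Under the hypotheses of Lemma 1, fix $\delta>0$. Let $A$ be the set where*
$$u\cdot\xi,\qquad\frac{v\cdot y}T,\qquad\frac{y\cdot Gx}{T\sqrt N}$$
*are within $\delta$ of $P$, $\sqrt b\,\nu$ and $\sqrt t\,(1-qn)$ respectively. Then $\frac1N\log Y(A)\ge\mathcal G^*(t,b,p)-\delta$ w.h.p.*

*Proof.* We may pass to subsequences, and so assume that all scalar parameters converge.

*Step 1: locating a pure state.* Start from $m^0=0$ and $\bar y^0=\sqrt n\,v$, and iterate
$$h^k=\hat p\sqrt Nu+\sqrt{t/N}\,G^\top\bar y^{k-1}-\alpha t\nu\,m^{k-1},\qquad m^k=m(h^k),$$
$$\ell^k=\sqrt b\,v+\sqrt{t/N}\,Gm^k-t\chi\,\bar y^{k-1},\qquad\bar y^k=\nu\ell^k .$$

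Conditionally on $v$, we apply state evolution for non-separable Lipschitz functions [17, Theorem 1 and Corollary 2]. It states that a uniformly pseudo-Lipschitz function of finitely many iterates differs by $o(1)$, in probability, from its expectation under the substitution
$$h^k=\hat p\sqrt Nu+\eta^k,\qquad\ell^k=\sqrt b\,v+\zeta^k .$$
Here $\eta$ and $\zeta$ are independent centered Gaussian families, i.i.d. over coordinates, with
$$\mathbb E\,\eta_i^j\eta_i^k=\lim\frac tN\,\mathbb E\,\bar y^{j-1}\cdot\bar y^{k-1},\qquad\mathbb E\,\zeta_i^j\zeta_i^k=\lim\frac tN\,\mathbb E\,m^j\cdot m^k .$$
Normalized inner products and $\Lambda(\cdot,\lambda)$ are admissible test functions.

The theorem requires that such limits exist for all covariances of the Gaussian arguments, and that the variances be positive. The map $m$ is $1$-Lipschitz and $|m(\hat p\sqrt Nu)|=O(\sqrt N)$, so the limits exist along a subsequence by Arzelà–Ascoli. By (10) and induction, the variances of $\eta^k_i$ and $\zeta^k_i$ are $a$ and $tq$ for every $k$. Both are positive.

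Let $\Delta_k=\mathbb E(\eta_i^{k+1}-\eta_i^k)^2$. By (9) and Gaussian integration by parts,
$$\lambda\,\mathbb E|m^{k+1}-m^k|^2\le\mathbb E\,(\eta^{k+1}-\eta^k)\cdot(m^{k+1}-m^k)=N\chi\Delta_k+o(N).$$
The covariance recursion now gives $\Delta_{k+1}\le\kappa\Delta_k$, and $\kappa<1$ by Lemma 1.

Fix a large $k$ and write $(h,m,\bar y)=(h^k,m^k,\bar y^k)$. Up to $o(1)$ in probability,
$$\frac{|m|^2}N=q,\quad\frac{u\cdot m}{\sqrt N}=P,\quad\frac{h\cdot m}N=a\chi+\hat pp,\quad\Lambda(h,\lambda)=\mathbb E\Lambda,\quad\frac{|\bar y|^2}T=n,\quad\frac{v\cdot\bar y}T=\sqrt b\,\nu .$$
By (4), also $\operatorname{tr}D(h)/N=\chi+o(1)$. Taking the inner product of the equation for $\ell^k$ with $\bar y$ gives
$$\frac{\sqrt{t/N}\;\bar y\cdot Gm}T=tq\nu+t\chi n+O(\kappa^k)+o(1).\tag{14}$$

*Step 2: restriction to a band.* Condition on $v$ and on the products $Gm^j$ and $G^\top\bar y^j$, $j\le k$. Define
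$$\mathcal U=\operatorname{span}(m^1,\dots,m^k,u,h,G^\top\bar y),\qquad\mathcal V=\operatorname{span}(\bar y^0,\dots,\bar y^k,v,Gm).$$
Each vector multiplied by $G$ or $G^\top$ is a function of $v$ and of earlier products. The block of $G$ from $\mathcal U^\perp$ to $\mathcal V^\perp$ is therefore conditionally standard Gaussian.

Let $\mu$ be the product of $\mu_h$ and the Gaussian law with mean $\bar y$ and covariance $\nu I$. Put $x'=x-m$ and $y'=y-\bar y$, and let $x'',y''$ be their projections on $\mathcal U^\perp,\mathcal V^\perp$. Define the band $\mathcal B\subset K\times\mathbb R^T$ by
$$|x'-x''|,\ |y'-y''|\le N^{1/4},\qquad\big||x'|^2-\operatorname{tr}D(h)\big|,\ \big||y'|^2-\nu T\big|\le N^{3/4}.$$
The Brascamp–Lieb and Chebyshev inequalities give $\mu(\mathcal B)\to1$.

Set $J=\sqrt{t/N}\,y''\cdot Gx''$. Since $\|G\|\le C\sqrt N$ w.h.p., we have, uniformly on $\mathcal B$,
$$\sqrt{t/N}\;y\cdot Gx=\sqrt{t/N}\;\bar y\cdot Gm+J+o(N).\tag{15}$$
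Also on $\mathcal B$, the quantities $|x|^2/N$ and $|y|^2/T$ are $1+o(1)$, and $u\cdot x/\sqrt N$ and $v\cdot y/T$ are within $o(1)$ of $P$ and $\sqrt b\,\nu$.

Let $\mathcal N$ be the product of $\mathcal N_K$ and the standard Gaussian measure on $\mathbb R^T$. On $\mathcal B$,
$$\frac1N\log\frac{d\mathcal N}{d\mu}=\mathbb E\Lambda-a\chi-\hat pp+\frac\alpha2\log\nu+o(1).\tag{16}$$

*Step 3: second moment.* Let $W=\int_{\mathcal B}e^Jd\mu$ and $\omega=\alpha t\chi\nu$, and write $\mathbb E'$ for the conditional expectation. On $\mathcal B$, the variable $J$ is centered Gaussian with variance $N\omega+o(N)$. Hence $\mathbb E'W=e^{N\omega/2+o(N)}$, and
$$\mathbb E'W^2=e^{N\omega+o(N)}\iint_{\mathcal B^2}\exp\Big(\frac tN(x_1'\cdot x_2'')(y_1'\cdot y_2'')\Big)d\mu\,d\mu .$$
Fix $(x_2,y_2)\in\mathcal B$ and drop the constraint on $(x_1,y_1)$. Integrate over $x_1$ using (8), and then over the Gaussian vector $y_1$. The result is at most
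$$\Big(1-\frac{t^2\nu\,|x_2''|^2|y_2''|^2}{\lambda N^2}\Big)^{-1/2}=\big(1-\kappa+o(1)\big)^{-1/2},$$
which is bounded by (11).

By the Paley–Zygmund inequality, $W\ge\mathbb E'W/2$ with conditional probability $e^{-o(N)}$. Gaussian concentration of $\log W$ then gives $\log W\ge N\omega/2-o(N)$ w.h.p.

For fixed $\delta'>0$, the part of $W$ where $|J-N\omega|>\delta'N$ has conditional mean at most $e^{N\omega/2-cN}$, and may be discarded. On the remaining part, (14) and (15) show that $\sqrt{t/N}\,y\cdot Gx/T$ is close to $tq\nu+t\chi=t(1-qn)$.

*Step 4: collecting terms.* Radial projection maps $\mathcal N$ to the reference measure of $Y$, and changes $H$ by $o(N)$ on $\mathcal B$. For large $k$ and small $\delta'$, it maps the remaining part of $\mathcal B$ into $A$. By (14)–(16), up to $O(\kappa^k)+o(1)$,
$$\frac1N\log Y(A)\ge\mathbb E\Lambda-a\chi-\hat pp+\frac\alpha2\log\nu+\alpha\big(tq\nu+t\chi n+b\nu\big)+\frac{\alpha t\chi\nu}2 .$$
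Now $a\chi=\alpha t\chi n$. By (10), $(tq+b)\nu=n/\nu$ and $(t+b)\nu=t\chi\nu+n/\nu$. The right side is thus exactly (2) at its minimizer. ∎

### F. Proof of Theorem 1 and Corollary 1

Write $e^{\beta|X\xi|^2/2}$ as the average of $e^{\sqrt\beta\,\tilde y\cdot X\xi}$ over a standard Gaussian vector $\tilde y=\sqrt\rho\,y$, where $|y|^2=T$. With $t=\beta\rho$, the exponent becomes
$$\sqrt{t/N}\;y\cdot Gx+\sqrt{t\theta}\,(u\cdot\xi)\,v\cdot y.\tag{17}$$
The variable $\rho$ obeys a large deviation principle with speed $N$ and rate $\mathcal I$. W.h.p. $\|G\|+|v|\le C\sqrt N$, so (17) is at most $CN\sqrt\rho$. Since $Z\ge1$, only $\rho$ in a fixed compact subset of $(0,\infty)$ matters.

*Upper bound.* Divide the ranges of $\rho$ and $u\cdot\xi$ into cells of width $\epsilon$. To a cell with $u\cdot\xi\in[j\epsilon,(j+1)\epsilon]$, $j\ge2$, attach $p=(j-1)\epsilon$. Treat negative overlaps symmetrically, and attach $p=0$ to the remaining cells.

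On a cell, (17) differs by $O(\epsilon N)$ from $H$ with $b=t\theta p^2$. By Proposition 1 and concentration, the cell contributes at most
$$e^{N(\Phi(p)+C\epsilon)}\tag{18}$$
to $Z$, w.h.p. This proves (a), and also shows $L^{\rm RS}\ge-o(1)$.

*Lower bound.* In (2) take $\hat p=0$ and $\lambda=1/\nu=1+\sqrt t$, and use $h\cdot x\le|h|^2/\lambda+\lambda|x|^2/4$. This gives $\mathcal G^*(t,t\theta p^2,p)\le C(1+\sqrt t)$. So $L^{\rm RS}$ is bounded, and nearly optimal values of $\rho$ in (3) stay in a compact subset of $(0,\infty)$.

Let $(p_1,\rho)$ be within $\epsilon$ of the supremum, say with $p_1\ge0$. Put
$$p=\max(p_1-\epsilon,0),\qquad t=\beta\rho,\qquad b=t\theta p^2+\epsilon .$$
The function $\mathcal G^*$ is nonincreasing in $p\ge0$ and $\alpha/2$-Lipschitz in $b$. Hence Lemma 1 applies, and $\mathcal G^*(t,b,p)-\mathcal I(\rho)\ge L^{\rm RS}-C\epsilon$. If $p=0$, choose the sign of $u$ so that $P\ge0$. Thus $P\ge p$ in all cases.

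Restrict $|\tilde y|^2/T$ to $[\rho,\rho+\epsilon]$, and restrict $(x,y)$ to the set of Proposition 2 with $\delta=\epsilon$. Comparing (17) with $H$, we see that this region contributes at least
$$\exp N\big(L^{\rm RS}+\alpha\sqrt{t\theta b}\;\nu\,(P-p)-C\sqrt\epsilon\big)\tag{19}$$
w.h.p., with $C$ independent of $\epsilon$. This gives convergence in probability. Convergence in $L^1$ follows from $0\le\log Z\le\beta\|X\|^2/2$. The statement on $u\cdot\xi$ follows by dividing (18) by $Z$. ∎

For Corollary 1, use
$$e^{-N\ell}\,\mathbf 1_{K_\ell}\le e^{-NU}\le\sum_{j\ge1}e^{-N(j-1)\epsilon}\,\mathbf 1_{K_{j\epsilon}}.$$
The likelihood lies between $1$ and $e^{CN}$ w.h.p., so levels above a large constant are negligible. Apply Theorem 1 to a nearly optimal $K_\ell$ and to the finitely many remaining cones $K_{j\epsilon}$. ∎

## IV. Concentration of the overlaps

We now prove Theorem 2.

### A. Identification of the order parameters

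Consider the joint Gibbs law of $(\xi,\tilde y)$, and put $c_1=\sqrt\beta$ and $c_2=\sqrt{\beta\theta}$. Its exponent is $T(c_1\mathcal E_1+c_2\mathcal E_2)$, where
$$\mathcal E_1=\tilde y\cdot G\xi/T,\qquad\mathcal E_2=(u\cdot\xi)\,v\cdot\tilde y/T .$$
By Theorem 1, differentiability of $L$ and the exponential Chebyshev inequality, $\mathcal E_i$ concentrates at $r\,\partial_{c_i}L$. More precisely, any fixed deviation has exponentially small Gibbs probability, w.h.p.

The vector $z=\tilde y-\sqrt\beta X\xi$ is standard Gaussian and independent of $\xi$. So $|\tilde y|^2/T$ concentrates in the same sense, at the limit of $1+c_1\mathcal E_1+c_2\mathcal E_2$. The limit of $\mathcal E_2$ is positive, so $u\cdot\xi\ge c$ with probability tending to one.

Let $p>0$ be any limit point of a sequence $p_N$ with $\Phi(p_N)=L^{\rm RS}-o(1)$. Apply the construction leading to (19) with $p_1=p_N$. By Theorem 1(a), the resulting $P$ is within $O(\sqrt\epsilon)$ of $p_N$, and the region has Gibbs probability at least $e^{-C\sqrt\epsilon N}$. For small $\epsilon$ it must therefore meet the set where the three observables above are near their limits.

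Let $N\to\infty$ and then $\epsilon\to0$ along subsequences. We obtain numbers $\rho,n,q$ such that, with $\nu=1-n$, $t=\beta\rho$ and $b=t\theta p^2$,
$$|\tilde y|^2/T\to\rho,\qquad\mathcal E_1\to c_1\rho(1-qn),\qquad\mathcal E_2\to c_2\rho\nu p^2,\qquad n=\nu^2(tq+b).$$
The three limits determine $\rho$, $qn$ and $\nu p^2$. The last equation can be written
$$(n/\nu)^2=t\,qn+t\theta\,(\nu p^2)\,(n/\nu),$$
and has a unique positive root $n/\nu$. So $n,q,p$ do not depend on the choice of limit point. By Theorem 1(b), $u\cdot\xi\to p$.

### B. Vanishing of the fluctuations

From now on let $y=\tilde y/\sqrt\rho$, with $\rho$ the constant just found. The exponent is (17), and
$$\rho\,y=\sqrt{t/N}\,Gx+\sqrt{t\theta}\,(u\cdot\xi)\,v+\sqrt\rho\,z.\tag{20}$$
Under $\mathbb E\langle\cdot\rangle$ we have shown that
$$\frac{|y|^2}T\to1,\qquad\sqrt{t\theta}\,u\cdot\xi\to\sqrt b,\qquad\frac{v\cdot y}T\to\sqrt b\,\nu,\qquad\frac{y\cdot Gx}{T\sqrt N}\to\sqrt t\,(1-qn).$$
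All moments are bounded, by (20). Integrating the last two quantities by parts gives
$$\mathbb E\langle S_{12}\rangle\to n,\qquad\mathbb E\langle R_{12}S_{12}\rangle\to qn .$$

The inner product of (20) with $y$ gives $\rho=t(1-qn)+b\nu+1=t(1-q)+1/\nu$. Its inner product with $v$ then gives
$$\sqrt{t/N}\;v\cdot Gx/T\to t(1-q)\sqrt b\,\nu .$$
Multiply this relation, for the first replica, by $f=1$ or by $f=R_{12}-q$, and integrate by parts in $G$. Dividing by $t\sqrt b\,\nu$, we get
$$\mathbb E\langle f\,(1+R_{12}-2R_{13})\rangle=(1-q)\,\mathbb E\langle f\rangle+o(1).$$
Hence
$$\mathbb E\langle R_{12}\rangle\to q,\qquad\operatorname{Cov}(R_{12},R_{13})=\tfrac12\operatorname{Var}R_{12}+o(1).\tag{21}$$

In particular $\operatorname{Cov}(R_{12},S_{12})\to0$, and Lemma 2 gives $\mathbb E\|\Sigma_{xy}\|_F^2=o(N^2)$. By (20), $\rho\Sigma_{yy}=\sqrt{t/N}\,X\Sigma_{xy}+I$. The second part of Lemma 2 therefore gives $S_{12}\to n$.

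Finally, take the inner product of (20), for the first replica, with $y^2$. It shows that $y^2\cdot Gx^1/(T\sqrt N)$ converges to a constant. Multiply by $R_{12}-q$ and integrate by parts in $G$. Using (21),
$$o(1)=\mathbb E\big\langle(R_{12}-q)(S_{12}+S_{22}R_{12}-2S_{23}R_{13})\big\rangle=(1-n)\operatorname{Var}R_{12}+o(1).$$
Since $n<1$, Theorem 2 follows. ∎

## V. Results for the large-entry prior

We turn to the main example of [2], in which $\sigma_K$ is replaced in (1) by $e^{NV_0\sum_i\xi_i^4}\sigma$, with $V_0\ge0$.

Let $\mathcal G_0^*(t,b)$ denote $\mathcal G^*(t,b,0)$ for $K=\mathbb R^N$ and $\alpha=1/r$. In that case $\mathbb E\Lambda=\alpha tn/2\lambda+(\lambda-1-\log\lambda)/2$. Define
$$\Xi(w,w')=\tfrac12\log(1-w)+\sup_{\rho>0}\Big\{\mathcal G_0^*\big(\beta\rho(1-w),\,\beta\rho(w+\theta w')\big)-\mathcal I(\rho)\Big\}.$$

**Theorem 3.** *For all $\beta,r>0$, $\gamma\ge1$, $V_0\ge0$ and any unit vectors $u$, in probability,*
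$$\frac1N\log Z-\sup_{s\in\mathbb R^N,\,|s|<1}\Big\{V_0\sum_is_i^4+\Xi\big(|s|^2,(u\cdot s)^2\big)\Big\}\to0 .$$
*If $u=e_1$ and $\gamma>1$, then $\sum_{i\ge2}\xi_i^4\to0$ under $\mathbb E\langle\cdot\rangle$, and $\xi_1^2$ approaches the set of maximizers of $V_0w^2+\Xi(w,w)$. These maximizers tend to $1$ as $V_0\to\infty$, for every $r$.*

*Proof.* Let $F\ni u$ be a subspace of bounded dimension, with orthogonal projection $\Pi_F$. The region $|\Pi_F\xi|^2>1-c$ has measure $c^{N/2}e^{o(N)}$, and is negligible for small $c$. For $s\in F$ with $|s|^2\le1-c$, consider the cell $|\Pi_F\xi-s|\le\epsilon$. It has measure $(1-|s|^2)^{N/2}e^{O(\epsilon N)}$.

On this cell $\xi$ is within $O(\epsilon)$ of $s+\sqrt{1-|s|^2}\,\xi'$, with $\xi'$ uniform on the unit sphere of $F^\perp$. The vector $Xs$ has i.i.d. Gaussian entries of variance $|s|^2+\theta(u\cdot s)^2$. It is independent of the restriction of $X$ to $F^\perp$, which is standard Gaussian.

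Apply Propositions 1 and 2 in $F^\perp$, with the whole space as cone and $p=0$, and integrate over $\rho$ as in Section III-F. Without the quartic factor, the cell contributes
$$\exp N\big(\Xi(|s|^2,(u\cdot s)^2)+O(\sqrt\epsilon)\big)$$
w.h.p. The upper estimate fails with exponentially small probability.

For the upper bound, given $\xi$, let $F$ be spanned by $u$ and the coordinate vectors of the $\lceil1/\epsilon\rceil$ entries of $\xi$ that are largest in modulus. Those entries coincide with the corresponding entries of $\Pi_F\xi$. The other entries contribute at most $\epsilon$ to $\sum_i\xi_i^4$. Polynomially many such cells cover the relevant part of the sphere, so a union bound applies.

For the lower bound, take a nearly optimal $s$. Let $F$ be spanned by $u$, $s$ and the coordinate vectors of the $\lceil1/\epsilon\rceil$ largest entries of $s$. On the corresponding cell, $\sum_i\xi_i^4\ge\sum_is_i^4-O(\epsilon)$.

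Now let $u=e_1$ and $\theta>0$. In the definition of $\Xi$ the optimal $\rho$ stays in a compact subset of $(0,\infty)$, and $n\le n_0$. So $\Xi$ increases in $w'$ at a rate at least $c'>0$. The value at $s$ is therefore at most
$$V_0|s|^4+\Xi(|s|^2,|s|^2)-c'\big(|s|^2-s_1^2\big),$$
with equality when $s$ is parallel to $e_1$. The dominant cells thus have $s$ close to $\pm\sqrt w\,e_1$, with $w$ a maximizer. Finally, $\frac12\log(1-w)\le\Xi(w,w)\le C$, so the maximizers tend to $1$ as $V_0\to\infty$. ∎

For $u=e_1$, the maximum a posteriori analysis in [2, Section IV-C] predicts that a strong prior condenses $\xi$ on a wrong site, and that the prior stops being useful beyond a noise level $r_d$. Theorem 3 excludes such a phase at equilibrium at every finite $\beta$.

The prediction also fails at $\beta=\infty$, as a direct check shows. Let $\xi$ maximize $|X\xi|^2/2N+B\sum_i\xi_i^4$. Comparison with $e_1$ shows that $|X\xi|\ge|Xe_1|=\sqrt{\gamma T}\,(1+o(1))$, and that $\xi$ is within $CB^{-1/2}$ of some $\pm e_j$. If $j\ne1$, then $|X\xi|\le\sqrt T\,(1+CB^{-1/2}+o(1))$. Hence $j=1$ w.h.p. once $B$ is large, whatever the values of $r$ and $\gamma>1$.

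## VI. Conclusion

The success of the RS calculation for the nonnegative prior has a geometric cause. The support of the prior is a convex cone, and this alone makes the RS formula exact at all positive temperatures.

Several questions remain. We have not proved concentration of the two-replica overlap in the unaligned phase, or at points where the free energy is not differentiable. The $L_1$ potential of [2] is outside our scope, because it adds a term of the wrong sign to the virial identity (4). Finally, the iteration of Section III-E uses $u$ and is only a device for the proof. It would be interesting to know whether the strict inequality (11) also allows the measure (1) to be sampled in polynomial time at every temperature.
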